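# A SHORT PROOF OF THE LI–NG PERTURBATION THEOREM FOR NONCONVEX INEQUALITY SYSTEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that, at a regular point of a finite system of convex composite inequalities in a Hilbert space, the perturbation property of best approximation is equivalent to the basic constraint qualification for the convexified system. We derive their theorem in full from one circle of four inclusions, without using the convex case of the theorem or a subdifferential sum rule. For inner maps with values in $\mathbb R^n$, we also give a short proof of their result on the generalized Mangasarian–Fromovitz condition.

**Key words.** best approximation, perturbation property, basic constraint qualification, polar cone, convex composite inequality

**AMS subject classifications.** Primary, 41A65; Secondary, 41A29

## 1. Introduction

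Let $X$ and $Y$ be real Hilbert spaces and $C\subseteq X$ a closed convex set. For $i=1,\dots,m$, let $F_i:X\to Y$ be continuously Fréchet differentiable, let $H_i:Y\to\mathbb R$ be continuous and convex, and put $A_i=H_i\circ F_i$. Denote by $K$ the set of solutions in $C$ of

$$A_i(z)\le 0,\qquad i=1,\dots,m. \tag{NIS}$$

Fix $x^*\in K$ and write $I=\{i:A_i(x^*)=0\}$. Let $P_S(x)$ be the set of points of $S$ nearest to $x$. The point $x^*$ has the *perturbation property* with respect to $C$ and (NIS) if, for every $x\in X$,

$$x^*\in P_K(x)\iff x^*\in P_C\Big(x-\sum_{i\in I}\lambda_ih_i\Big)\ \text{ for some }\lambda_i\ge0,\ h_i\in\partial A_i(x^*). \tag{1.1}$$

Here $\partial$ is the Clarke subdifferential.

For affine constraints, Deutsch, Li, and Ward [3] characterized this property by the strong conical hull intersection property. Li and Jin [6] treated convex constraints and smooth constraints. Li and Ng [7, Theorem 3.7] unified these cases: at a regular point, (1.1) holds exactly when the system obtained by linearizing the maps $F_i$ satisfies the basic constraint qualification (BCQ) relative to $C$. Later variants concern convex constraints in Banach spaces [8] and convex feasible sets in $\mathbb R^n$ described by tangentially convex constraints [10, Theorem 4.1]. The proof in [7] is the only one known to us for the theorem as stated there.

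That proof has three steps. It applies the convex theorem [6, Theorem 5.1] to two convexified systems. It then removes the inactive constraints by a sum rule for subdifferentials. Finally, it returns to $K$ by a reduction theorem [7, Theorem 3.5], which rests on another result of [6].

We show that a single elementary lemma (Lemma 3.1) replaces all three steps. With it, the five statements of the theorem become the same equality of two cones, so no implication between them needs a separate argument (Theorem 3.2). The one further ingredient, a chain rule, is proved in section 2. No result of [6] or [7] is assumed. The lemma also allows a slightly weaker regularity condition, which covers the Slater-type variant [7, Theorem 3.9], with relative interiors taken in the closed affine hull (Corollary 3.3). For $Y=\mathbb R^n$, we then reprove the other main result of Li and Ng [7, Theorem 3.13], replacing their coordinate construction of feasible curves by one contraction (Theorem 3.5).

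The ingredients are classical. The inequality in (3.1) below is the proximal normal inequality [2, Chapter 1]. Its consequence for tangent directions is the usual first-order optimality condition [11, Chapter 6], and the comparison of polars of tangent cones goes back at least to Guignard [5]. For the set $K$, the circle (3.2) is a polar form of the implications in [7, (3.5)]. Correction by a right inverse is the device of Lyusternik [9] and Graves [4]. Our contribution is the simplification, chiefly the observation that the same circle, stated for arbitrary sets, also settles the convex case and the inactive constraints.

## 2. Notation and a preparatory result

For $S\subseteq X$, put
$$S^\circ=\{x:\langle x,z\rangle\le0\ \ \forall z\in S\},\qquad N_S(x^*)=(S-x^*)^\circ .$$
Let $\operatorname{cone}S$ be the smallest convex cone containing $S\cup\{0\}$. Taking polars reverses inclusions, and $S$, $\overline{\operatorname{conv}}\,S$, and $\overline{\operatorname{cone}}\,S$ have the same polar.

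If $x^*\in S$, the tangent cone $T_S$ at $x^*$ consists of all limits of sequences $(d_k)$ such that $x^*+t_kd_k\in S$ for some positive numbers $t_k\to0$. In [7], $T_K$ is written $\mathrm{SFD}(x^*)$.

The *convexification* of $A_i$ at $x^*$ is the continuous convex function
$$\tilde A_i(z)=H_i\big(F_i(x^*)+F_i'(x^*)(z-x^*)\big).$$
It gives two convex systems,

$$\tilde A_i(z)\le0,\qquad i\in I, \tag{2.1}$$

$$\tilde A_i(z)\le0,\qquad i=1,\dots,m. \tag{2.2}$$

Their solution sets in $C$ are denoted by $K_C$ and $\tilde K$, respectively. Since $\tilde A_i(x^*)=A_i(x^*)$, both systems have the active index set $I$ at $x^*$. For either system, the perturbation property means (1.1) with $K$ replaced by its solution set in $C$ and $A_i$ replaced by $\tilde A_i$.

**DEFINITION 2.1** (see [7]).

(a) The system (2.1) or (2.2), with solution set $S$ in $C$, satisfies the *BCQ relative to $C$ at $x^*$* if
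$$N_S(x^*)=N_C(x^*)+\operatorname{cone}\bigcup_{i\in I}\partial\tilde A_i(x^*).$$

(b) Put $K_S=C\cap(x^*+\overline{\operatorname{conv}}\,T_K)$. The point $x^*$ is *regular* if $K\subseteq K_C\subseteq K_S$.

All these notions are invariant under translation. **In every proof we therefore take $x^*=0$.**

For a locally Lipschitz function $A$, recall that $h\in\partial A(x^*)$ means
$$\langle h,v\rangle\le A^0(v):=\limsup_{y\to x^*,\ t\downarrow0}\frac{A(y+tv)-A(y)}{t}\qquad\forall v\in X.$$
For a continuous convex function this is the usual subdifferential, a nonempty convex set. The next proposition is a case of Clarke's chain rule [1, Theorem 2.3.10], and we include a direct proof.

**PROPOSITION 2.2.** *For each $i$, $\partial A_i(x^*)=\partial\tilde A_i(x^*)$.*

*Proof.* Drop the index, fix $v\in X$, and set
$$q(y,t)=\frac{H(F(y)+tF'(0)v)-H(F(y))}{t}.$$
Since $F'$ is continuous, $F(y+tv)=F(y)+tF'(0)v+o(t)$ as $y\to0$ and $t\downarrow0$. As $H$ is locally Lipschitz, it follows that $A^0(v)=\limsup q(y,t)$.

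The function $q$ is continuous in $y$ and, by convexity, nondecreasing in $t$. Hence $A^0(v)\le q(0,s)$ for every $s>0$, while the choice $y=0$ gives $A^0(v)\ge\inf_{s>0}q(0,s)$. Thus
$$A^0(v)=\inf_{s>0}\frac{\tilde A(sv)-\tilde A(0)}{s}.$$
So $h\in\partial A(0)$ if and only if $\langle h,z\rangle\le\tilde A(z)-\tilde A(0)$ for all $z\in X$. □

## 3. Reformulation by polar cones

The whole argument rests on the following lemma. For a set $S\subseteq X$ containing $0$, let $\Pi(S)=\{x:0\in P_S(x)\}$. Expanding $\|x\|^2\le\|x-z\|^2$ gives

$$\Pi(S)=\{x:2\langle x,z\rangle\le\|z\|^2\ \ \forall z\in S\}. \tag{3.1}$$

**LEMMA 3.1.** *Let $S,D\subseteq X$ with $0\in S$, and let $T_S$ be the tangent cone at $0$. If $S\subseteq\overline{\operatorname{cone}}\,D$ and $D\subseteq\overline{\operatorname{conv}}\,T_S$, then $\Pi(S)=S^\circ=D^\circ$.*

*Proof.* We have

$$D^\circ\subseteq S^\circ\subseteq\Pi(S)\subseteq (T_S)^\circ\subseteq D^\circ. \tag{3.2}$$

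The first and last inclusions are the polars of the hypotheses, and the second follows from (3.1). For the third, let $x\in\Pi(S)$ and $t_kd_k\in S$, with $d_k\to d$ and $0<t_k\to0$. Then (3.1) gives $2\langle x,d_k\rangle\le t_k\|d_k\|^2$, so $\langle x,d\rangle\le0$. □

The main theorem follows. For regular points it is [7, Theorem 3.7].

**THEOREM 3.2.** *For $x^*\in K$, the following are equivalent:*

- (i) *(2.1) satisfies the BCQ relative to $C$ at $x^*$;*
- (ii) *(2.2) satisfies the BCQ relative to $C$ at $x^*$;*
- (i\*) *the perturbation property holds at $x^*$ for $C$ and (2.1);*
- (ii\*) *the perturbation property holds at $x^*$ for $C$ and (2.2).*

*Suppose further that $x^*$ is regular or, more generally, that*

$$K-x^*\subseteq\overline{\operatorname{cone}}\,(K_C-x^*)\quad\text{and}\quad K_C\subseteq K_S. \tag{3.3}$$

*Then these statements are also equivalent to*

- (iii) *the perturbation property holds at $x^*$ for $C$ and (NIS).*

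*Proof.* Put
$$M=C^\circ+\Big\{\sum_{i\in I}\lambda_ih_i:\ \lambda_i\ge0,\ h_i\in\partial\tilde A_i(0)\Big\}.$$
The second summand equals $\operatorname{cone}\bigcup_{i\in I}\partial\tilde A_i(0)$, because each subdifferential is nonempty and convex.

Convexity gives $C\subseteq T_C$, so Lemma 3.1 with $S=D=C$ yields $\Pi(C)=C^\circ$. By this and Proposition 2.2, the right-hand side of (1.1) says that $x\in M$, for each of the three systems. The five statements thus read, in order,

$$(K_C)^\circ=M,\quad \tilde K^\circ=M,\quad \Pi(K_C)=M,\quad \Pi(\tilde K)=M,\quad \Pi(K)=M. \tag{3.4}$$

If $d\in K_C$, then $td\in\tilde K$ for all small $t>0$. Indeed, $td\in K_C$ by convexity, and the inactive inequalities hold near $0$ by continuity. Hence $S\subseteq K_C\subseteq T_S$ for both $S=\tilde K$ and $S=K_C$. By Lemma 3.1 with $D=K_C$, the first four left-hand sides in (3.4) all equal $(K_C)^\circ$. Under (3.3) the lemma also applies with $S=K$ and $D=K_C$, so the fifth equals $(K_C)^\circ$ too. □

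For the remaining results, $\operatorname{ri}W$ denotes the interior of a convex set $W$ relative to its closed affine hull. When $W$ is closed, this agrees with the interior relative to its affine hull. We use the standard line segment principle:

$$a\in\operatorname{ri}W,\quad z\in\overline W,\quad 0<s\le1\quad\Longrightarrow\quad(1-s)z+sa\in\operatorname{ri}W. \tag{3.5}$$

Let $Q=\operatorname{cone}\{d:\tilde A_i(x^*+d)\le0\ \ \forall i\in I\}$. In [7], the point $x^*$ is called *weakly regular* if $K\subseteq C\cap(x^*+\overline Q)$ and $K_C\subseteq K_S$.

**COROLLARY 3.3** (see [7, Theorem 3.9]). *If $x^*$ is weakly regular and $C\cap(x^*+\operatorname{ri}Q)\ne\emptyset$, then the five statements of Theorem 3.2 are equivalent.*

*Proof.* Take $a\in C\cap\operatorname{ri}Q$ and $z\in K$. By (3.5), $z_s=(1-s)z+sa$ lies in $C\cap Q$ for $0<s\le1$. Both $C$ and the set generating $Q$ are convex and contain $0$, so a small positive multiple of $z_s$ lies in $K_C$. Letting $s\downarrow0$ gives $z\in\overline{\operatorname{cone}}\,K_C$. Hence (3.3) holds. □

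We turn to the sufficient condition of Li and Ng for the inclusion $K_C\subseteq K_S$. Let $Y=\mathbb R^n$, write $F_i=(F_{i1},\dots,F_{in})$, and put
$$E=\{i:\operatorname{int}\{y:H_i(y)\le0\}=\emptyset\},\qquad I_0=I\setminus E,\qquad Z=\operatorname{span}(C-x^*).$$
By continuity, $H_i\ge0$ for $i\in E$, and so $E\subseteq I$.

**DEFINITION 3.4** (see [7, Definition 3.12]). The *generalized Mangasarian–Fromovitz constraint qualification* (generalized MFCQ) holds at $x^*$ if

- (a) there is a point $a\in K_C\cap\operatorname{ri}C$;
- (b) the functionals $F_{ij}'(x^*)$, for $i\in E$ and $1\le j\le n$, are linearly independent on $Z$;
- (c) there is a point $b\in x^*+Z$ with $\tilde A_i(b)=0$ for $i\in E$ and $\tilde A_i(b)<0$ for $i\in I_0$.

**THEOREM 3.5** (see [7, Theorem 3.13]). *If $Y=\mathbb R^n$ and the generalized MFCQ holds at $x^*\in K$, then $K_C\subseteq K_S$. If also $\tilde A_i\le A_i$ on $C$ for every $i\in I$, then $x^*$ is regular.*

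*Proof.* The additional hypothesis gives $K\subseteq K_C$ at once, so only the first assertion needs proof. Let
$$U=\{d\in K_C\cap\operatorname{ri}C:\tilde A_i(d)<0\ \ \forall i\in I_0\}.$$
This set contains $(1-s)a+sb$ for small $s>0$. By convexity and (3.5), it also contains $(1-s)z+sd$ whenever $z\in K_C$, $d\in U$, and $0<s\le1$. Hence $K_C\subseteq\overline U$, and it suffices to show that each $d\in U$ belongs to $T_K$.

Put $G=(F_i)_{i\in E}$ and $r(z)=G(z)-G(0)-G'(0)z$. By (b), there is a linear map $R:\mathbb R^{n|E|}\to Z$ such that $G'(0)R$ is the identity. (If $E=\emptyset$, then $G$, $r$, and $R$ are zero.) Let $\rho=\|d\|+1$, and for $t>0$ define
$$\Psi_t(e)=d-t^{-1}R\,r(te),\qquad\|e\|\le\rho.$$
Then $\Psi_t(0)=d$, and $\Psi_t$ is Lipschitz with constant $\varepsilon_t=\sup_{\|z\|\le t\rho}\|R\,r'(z)\|$, which tends to $0$ as $t\downarrow0$. Once $\rho\varepsilon_t<1$, the map $\Psi_t$ is a contraction of this closed ball into itself. Its fixed point $d_t$ satisfies

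$$d_t\in Z,\qquad\|d_t-d\|\le\rho\varepsilon_t,\qquad G(td_t)=G(0)+tG'(0)d. \tag{3.6}$$

The last identity is obtained by applying $tG'(0)$ to $d_t=\Psi_t(d_t)$. Since $d\in\operatorname{ri}C$, we have $d_t\in C$, and hence $td_t\in C$, for small $t$.

Set $w_i(t)=t^{-1}(F_i(td_t)-F_i(0))$. By (3.6), $w_i(t)\to F_i'(0)d$ for every $i$, and $w_i(t)=F_i'(0)d$ for $i\in E$. For small $t\le1$, the convexity of $H_i$ gives
$$A_i(td_t)\le(1-t)A_i(0)+t\,H_i\big(F_i(0)+w_i(t)\big).$$
For $i\in E$, the right-hand side equals $t\tilde A_i(d)\le0$. For $i\in I_0$, it equals $t(\tilde A_i(d)+o(1))$, where $\tilde A_i(d)<0$. For $i\notin I$, it tends to $A_i(0)<0$. Thus $td_t\in K$ for all small $t>0$, and $d\in T_K$. □

*Example 3.1.* Condition (3.3) can hold when both regularity and the hypothesis of Corollary 3.3 fail. Take $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R\times\{0\}$, $x^*=0$, and
$$H_1(y)=y(y-1),\quad F_1(z)=\tanh z_1,\qquad H_2(y)=y,\quad F_2(z)=z_2.$$
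Then $K=K_S=[0,\infty)\times\{0\}$ and $K_C=[0,1]\times\{0\}$, so (3.3) holds although $K\not\subseteq K_C$. Moreover, $\operatorname{ri}Q=(0,\infty)\times(-\infty,0)$ does not meet $C$.
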